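\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,natbib,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\frwk}{\hat f_n^{\mathrm{rwk}}}
\newcommand{\fbc}{\hat f_n^{\mathrm{bc}}}
\newcommand{\fst}{\hat f_n^{\star}}
\newcommand{\kbc}{k^{\mathrm{bc}}}

\title{A short proof, and a correction, of the risk bound for the randomly
weighted kernel estimator of the alternative density in multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $p$-values drawn from a mixture of the uniform distribution, with
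weight $\theta$, and an unknown $\beta$-H\"older density $f$. The main theorem
of Nguyen and Matias bounds the pointwise quadratic risk of a randomly weighted
kernel estimator of $f$ by a multiple of $n^{-2\beta/(2\beta+1)}$, plus a term
due to the estimation of $\theta$. As printed, this bound is false: the
estimator can have infinite risk, and it can be inconsistent at the boundary.
We prove that the bound holds for every point, smoothness index and kernel
allowed in the original statement, once the kernel is corrected at the boundary
and the estimate is projected on a bounded interval. Neither correction can be
omitted. The proof is short. It writes the estimator as a rational function of
four statistics and controls the two nontrivial ones with a single elementary
lemma. The preliminary estimator of $\theta$ is arbitrary, and only its
quadratic risk enters the bound.
\end{abstract}

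\smallskip
\noindent{\it Key words and phrases: boundary kernel; leave-one-out estimator;
local false discovery rate; pointwise risk; random weights; semiparametric
mixture.}

\section{Introduction}

A standard model for the $p$-values $X_1,\dots,X_n$ of $n\ge2$ independent
tests takes them to be independent and identically distributed (iid) with
density
\begin{equation}\label{eq:model}
g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1].
\end{equation}
Here $\theta$ is the probability that a null hypothesis is true and $f$ is the
density of a $p$-value under the alternative. Both are unknown. Estimating them
gives an estimate of the local false discovery rate $\theta/g(x)$ of
\cite{Efron2001}.

\cite{Robin2007} proposed a kernel estimator of $f$ in which each observation
is weighted by its posterior probability of coming from the alternative. Their
weights are computed iteratively. \cite{NM} introduced a direct version
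$\frwk$, based on a preliminary estimator $\hat\theta_n$ of $\theta$. Their
Theorem~1 (we follow the numbering of the arXiv version) asserts that, over a
H\"older class $\Sigma(\beta,L)$, the estimator $\hat f_n=\frwk$ satisfies
\begin{equation}\label{eq:NM}
\sup_{x\in[0,1]}\sup_{\theta,f}\esp_{\theta,f}|\hat f_n(x)-f(x)|^2
\le C_1\sup_{\theta,f}\big[\esp_{\theta,f}|\hat\theta_n-\theta|^4\big]^{1/2}
+C_2\,n^{-\frac{2\beta}{2\beta+1}},
\end{equation}
where $(\theta,f)$ ranges over $[\delta,1-\delta]\times\Sigma(\beta,L)$. Their
argument first bounds the bias and variance of a self-normalised oracle, through
expansions of negative moments of the sum of its weights. It then compares the
estimator with the oracle, using almost sure uniform convergence of a kernel
estimator of $g$ and moments of double and quadruple sums.

The closest later work that we know of is by \cite{Chagny}, who obtain an
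adaptive result for a different estimator. Their weights are not normalised,
their preliminary estimators come from an independent second sample, and their
bound involves a local sup-norm risk for the estimator of $g$. Their rate has a
logarithmic factor. We know of no other proof of \eqref{eq:NM}.

Our aim is a short proof of \eqref{eq:NM}. The statement must first be
corrected, because \emph{\eqref{eq:NM} is false for $\frwk$ itself}. The sum of
the weights can cross zero, which makes the risk infinite. Moreover $g$, seen as
a density on $\R$, jumps at $0$ and $1$, which creates a boundary bias. We
therefore correct the kernel at the boundary and project the final estimate on a
bounded interval. For the resulting estimator we prove \eqref{eq:NM} in full,
under weaker assumptions on the kernel and on $\hat\theta_n$. The formula for
the weights, their normalisation and the use of a single sample are unchanged.

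The proof rests on the observation that the estimator is a rational function of
$\hat\theta_n$, of a kernel estimator of $g(x)$, and of two averages with
inverse density weights. These two averages do not involve $\hat\theta_n$, and
both estimate the number $1$. One lemma handles both, using the
Cauchy--Schwarz and Bernstein inequalities. No oracle, negative moment, uniform
convergence theorem or expansion of multiple sums is needed.

Several ingredients come from earlier work. Averages with inverse leave-one-out
weights were studied by \cite{DP}, who obtain much finer rates, in probability,
for a fixed integrand with some regularity. As they do, we compare the
leave-one-out estimator with its mean, but we use none of their results.
Conditioning on the omitted observation is also a step in \cite{NM}. Restoring
the moments of a kernel near an endpoint is classical
\citep{Muller,Jones}; see \cite{BEK} for an account of the boundary problem.
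Infinite risk caused by a random denominator is known for local polynomial
regression \citep{SG}.

Section~\ref{sec:procedures} defines the estimators.
Section~\ref{sec:results} states the risk bound (Theorem~\ref{thm:main}) and
then describes the uncorrected estimator (Propositions~\ref{prop:infinite}
and~\ref{prop:boundary}). The proofs are in Section~\ref{sec:proofs}, except for
a routine lemma on the kernel, which is proved in Appendix~\ref{sec:appendix}.

\section{Procedures to estimate the density $f$}\label{sec:procedures}

\subsection{The randomly weighted kernel estimator}

Let $\hat\theta_n$ be any real-valued statistic. Given a function $k$ on
$[0,1]^2$, define an estimator of $g$ and its leave-one-out values by
\[
\hat g_n(x)=\frac1n\sum_{j=1}^n k(x,X_j),\qquad
\tilde g_i=\frac1{n-1}\sum_{j\ne i}k(X_i,X_j).
\]
The posterior probability that $X_i$ comes from $f$ is $1-\theta/g(X_i)$. This
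motivates the weights and the estimator
\begin{equation}\label{eq:estimator}
\hat\tau_i=1-\frac{\hat\theta_n}{\tilde g_i},\qquad
\hat f_n(x)=\frac{\sum_{i=1}^n\hat\tau_i\,k(x,X_i)}{\sum_{i=1}^n\hat\tau_i}.
\end{equation}
For a kernel $K$ and a bandwidth $h>0$, write $K_h=h^{-1}K(\cdot/h)$. The
estimator $\frwk$ of \cite{NM} is \eqref{eq:estimator} with
$k(x,y)=K_h(x-y)$.

\subsection{Two corrections}

\paragraph*{Boundary correction.}
We put back into $[0,1]$ the moments of $K_h(x-\cdot)$ that fall outside it.
Let $l\ge0$ be an integer such that $K$ has moments up to order $l$, and let
$h\le1$. The interval $J_x=[x-hx,\,x+h(1-x)]$ has length $h$, contains $x$ and
lies in $[0,1]$. Since $(P,Q)\mapsto\int_{J_x}PQ$ is an inner product on the
space $\mathcal P_l$ of polynomials of degree at most $l$, there is a unique
$q_x\in\mathcal P_l$ such that
\begin{equation}\label{eq:q}
\int_{J_x}q_x(y)P(y)\,dy=\int_{\R\setminus[0,1]}K_h(x-y)P(y)\,dy
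\qquad\text{for all }P\in\mathcal P_l.
\end{equation}
We denote by $\fbc$ the estimator \eqref{eq:estimator} built on
\[
\kbc(x,y)=K_h(x-y)+q_x(y)\mathbf 1_{J_x}(y).
\]
If $K$ is supported in $[-1,1]$, then $q_x=0$ for all $x\in[h,1-h]$. When $h>1$
we make no correction.

\paragraph*{Projection.}
Given an upper bound $M\ge1$ for $f$, we set
\[
\fst(x)=\min\big\{M,\max\{0,\fbc(x)\}\big\},
\]
with $\fst(x)=0$ if a denominator in \eqref{eq:estimator} vanishes.

\section{Mathematical properties of the estimators}\label{sec:results}

\subsection{The corrected estimator}

Fix $\beta,L,\alpha>0$ and $\delta\in(0,1/2]$. From now on, $l$ is the largest
integer strictly smaller than $\beta$, and
\[
h=\alpha n^{-1/(2\beta+1)} .
\]
We write $\esp_{\theta,f}$ for the expectation in model \eqref{eq:model} and
$a\wedge b$ for $\min(a,b)$. When a quantity $Y$ is undefined because of a
division by zero, we set $1\wedge|Y|=1\wedge Y^2=1$.

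\begin{defi}
The class $\Sigma(\beta,L)$ consists of the densities $f$ on $[0,1]$ that have
$l$ continuous derivatives and satisfy
$|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{\beta-l}$ for all $x,y\in[0,1]$.
\end{defi}

\begin{rem}
The class is bounded by a constant $M=M(\beta,L)\ge1$. Indeed, the Taylor
polynomial $P\in\mathcal P_l$ of $f$ at $0$ satisfies $|f-P|\le L$ on $[0,1]$,
so $\int_0^1|P|\le1+L$, and all norms on $\mathcal P_l$ are equivalent. We use
this $M$ in $\fst$. For $\theta\in[\delta,1-\delta]$ we then have
$\delta\le g\le M$ on $[0,1]$.
\end{rem}

We make two assumptions on the kernel.

\paragraph*{(K1)} $K$ is bounded and $\int(1+|u|)^\beta|K(u)|\,du<\infty$.

\paragraph*{(K2)} $\int K(u)\,du=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le l$.

\medskip
Condition (K2) says that $K$ is of order $l$ in the sense of \cite{Tsybakov},
which is the property used by \cite{NM}. Their assumptions also imply (K1),
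since a function of bounded variation is bounded.

\begin{thm}\label{thm:main}
Under {\rm(K1)} and {\rm(K2)}, there is a constant $C$, depending only on
$\beta,L,\alpha,\delta$ and $K$, with the following property. For all $n\ge2$,
every statistic $\hat\theta_n$, and all $x\in[0,1]$,
$\theta\in[\delta,1-\delta]$ and $f\in\Sigma(\beta,L)$,
\begin{align}
\esp_{\theta,f}\big[1\wedge|\fbc(x)-f(x)|^2\big]
&\le C\Big(\esp_{\theta,f}|\hat\theta_n-\theta|^2
+n^{-\frac{2\beta}{2\beta+1}}\Big),\label{eq:truncated}\\
\esp_{\theta,f}|\fst(x)-f(x)|^2
&\le C\Big(\esp_{\theta,f}|\hat\theta_n-\theta|^2
+n^{-\frac{2\beta}{2\beta+1}}\Big).\label{eq:risk}
\end{align}
\end{thm}

The proof is in Section~\ref{sec:mainproof}. Since
$\esp Y^2\le(\esp Y^4)^{1/2}$, taking suprema in \eqref{eq:risk} gives the first
part of the next corollary. The second part, which corresponds to Corollary~1 of
\cite{NM}, is immediate from \eqref{eq:risk}.

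\begin{cor}\label{cor:main}
Under {\rm(K1)} and {\rm(K2)}, inequality \eqref{eq:NM} holds for
$\hat f_n=\fst$, with $C_1=C_2=C$. Moreover, at any parameter $(\theta,f)$ where
the quadratic risk of $\hat\theta_n$ is $O(n^{-2\beta/(2\beta+1)})$, so is the
quadratic risk of $\fst(x)$, uniformly in $x\in[0,1]$.
\end{cor}

\begin{rem}
It is useful that Theorem~\ref{thm:main} holds for each parameter separately,
because the model is not identifiable: when $f\equiv1$, all values of $\theta$
give the same distribution. For the same reason, the hypothesis of \cite{NM}
that $\hat\theta_n\to\theta$ almost surely cannot be met at every parameter. We
read it as holding at the true parameter, or on an identifiable submodel.
Theorem~\ref{thm:main} does not need it.
\end{rem}

\subsection{The uncorrected estimator}

The results of this subsection explain the two corrections. They play no part in
the proof of Theorem~\ref{thm:main}. In both, $\theta\in[\delta,1-\delta]$ and
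$f\in\Sigma(\beta,L)$.

\begin{prop}\label{prop:infinite}
Let $K(u)=\max(0,1-|u|)$, $n\ge3$ and $h\le1/5$. Suppose that $\hat\theta_n$
takes a constant value in $(0,1)$ on samples from $[1/2,3/4]^n$. Then
\[
\esp_{\theta,f}|\frwk(1/2)|=\esp_{\theta,f}|\fbc(1/2)|=\infty,
\]
whatever values the estimators are given when a denominator vanishes.
\end{prop}

This kernel meets the assumptions of \cite{NM} for $\beta\le2$. The proposition
applies when $\hat\theta_n$ is the true value $\theta$. It also applies to the
estimator $4n^{-1}\#\{i:X_i>3/4\}$ of \cite{Storey}, projected on
$[\delta,1-\delta]$, which is strongly consistent whenever $f$ vanishes on
$[3/4,1]$. In both cases the left-hand side of \eqref{eq:NM} is infinite and the
right-hand side is finite. So \eqref{eq:NM} fails for $\frwk$, and the boundary
correction alone does not restore it.

\begin{prop}\label{prop:boundary}
Let $\beta\le2$ and let $K$ be a bounded even probability density supported in
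$[-1,1]$, with distribution function $F$.
\begin{itemize}
\item[i)] For $h\le1/4$ and $x\in[2h,1-2h]$, with
$C=C(\beta,L,\alpha,\delta,K)$,
\[
\esp_{\theta,f}\big[1\wedge|\frwk(x)-f(x)|^2\big]
\le C\Big(\esp_{\theta,f}|\hat\theta_n-\theta|^2
+n^{-\frac{2\beta}{2\beta+1}}+h^2\Big).
\]
\item[ii)] If $\hat\theta_n\to\theta$ in probability, then, in probability,
\[
\frwk(0)\longrightarrow
\frac{f(0)}2-\frac{\theta}{1-\theta}\Big(\log2-\frac12\Big).
\]
\item[iii)] If $\beta>1$, $f\equiv1$ and $\hat\theta_n=\theta$, then, in
probability,
\[
\frac{\frwk(1/2)-1}{h}\longrightarrow\frac{\theta\gamma}{1-\theta},
\qquad\text{where }\gamma=2\int_0^1\Big(\frac1{F(u)}-1\Big)du>0 .
\]
\end{itemize}
\end{prop}

By ii), the projection alone does not restore \eqref{eq:NM} either: take
$\delta=\theta=\hat\theta_n=1/2$ and $f\equiv1$. By i), when $\beta\le1$ and $K$
is as above, the original estimator has the announced rate in the interior, for
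the truncated loss. By iii), this fails when $\beta>1$, because the sum of the
weights carries the boundary bias to interior points.

The two failures correspond to two steps in \cite{NM}. Their proof takes
expectations of bounds that hold only from a random index $n$ onwards. Their
Remark~1 applies to $g$ results that require regularity on the whole real line.

\section{Proofs}\label{sec:proofs}

We drop the indices $\theta,f$. The letters $c,C$ denote positive constants that
depend only on $\beta,L,\alpha,\delta,K$ and may change from line to line. Put
$r=n^{-\beta/(2\beta+1)}$, so that $h^\beta=\alpha^\beta r$ and
$(nh)^{-1}=r^2/\alpha$. We measure errors by
\[
\|Y\|_*=\big(\esp[1\wedge Y^2]\big)^{1/2}.
\]
This is at most $(\esp Y^2)^{1/2}$. It satisfies the triangle inequality, because
$1\wedge|Y+Z|\le 1\wedge|Y|+1\wedge|Z|$. For a given $k$ and a function $w$ on
$[0,1]$, let
\[
\bar g(x)=\int_0^1k(x,y)g(y)\,dy,\qquad
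I(w)=\frac1n\sum_{i=1}^n\frac{w(X_i)}{\tilde g_i}.
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

The first lemma gathers the usual size and bias bounds for a kernel. It is
proved in Appendix~\ref{sec:appendix}.

\begin{lem}\label{lem:kernel}
Let $h\le1$. There is $\kappa=\kappa(\beta,K)$ such that, for all $x\in[0,1]$,
each of the functions $w=1$, $w=K_h(x-\cdot)$ and $w=\kbc(x,\cdot)$ satisfies
\begin{equation}\label{eq:size}
\sup_{[0,1]}|w|\le\kappa/h,\qquad\int_0^1|w|\le\kappa .
\end{equation}
For $k=\kbc$, we also have $\int_0^1k(x,y)\,dy=1$ and
$|\bar g(x)-g(x)|\le Cr$.
\end{lem}

Under \eqref{eq:size} we have $\esp\,w(X_1)^2\le M\kappa^2/h$, and therefore
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\frac1m\sum_{j=1}^m w(X_j)\Big)\le Cr^2
\qquad\text{for }m\in\{n-1,n\}.
\end{equation}
The dependence between the weights is handled entirely by the next lemma.

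\begin{lem}\label{lem:main}
Let $h\le1$, let $k$ be either of the two kernels of
Section~\ref{sec:procedures}, and assume that $\bar g\ge\delta/2$ on $[0,1]$.
Then, for every $w$ satisfying \eqref{eq:size},
\[
\Big\|I(w)-\int_0^1 w\,\frac g{\bar g}\Big\|_*\le Cr .
\]
\end{lem}

\begin{proof}
Let $D_i=\tilde g_i-\bar g(X_i)$ and
\[
I_0=\frac1n\sum_{i=1}^n\frac{w(X_i)}{\bar g(X_i)},\qquad
U=\frac1n\sum_{i=1}^n|w(X_i)|,\qquad
V=\frac1n\sum_{i=1}^n|w(X_i)|D_i^2 .
\]
By \eqref{eq:var}, applied to $\delta w/(2\bar g)$ and to $|w|$, the variances of
$I_0$ and $U$ are at most $Cr^2$. Also $\esp U\le M\kappa$ and
$\esp I_0=\int_0^1wg/\bar g$. It thus suffices to show that
$\|I(w)-I_0\|_*\le Cr$.

Given $X_i$, the variable $D_i$ is an average of $n-1$ iid centred variables,
bounded by $b=2\kappa/h$ and with variance at most $v=M\kappa^2/h$. This has two
consequences. First, $\esp(D_i^2\mid X_i)\le Cr^2$, whence $\esp V\le Cr^2$.
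Second, Bernstein's inequality \citep[Section~2.8]{BLM} gives, for $s>0$,
\[
\pr(D_i<-s\mid X_i)\le\exp\Big(-\frac{(n-1)s^2}{2v+2bs/3}\Big).
\]
Take $s=\delta/4$ and sum over $i$. The event $G=\{\min_i\tilde g_i\ge\delta/4\}$
then satisfies $\pr(G^c)\le ne^{-cnh}\le Cr^2$, since $nh$ grows as a power
of~$n$.

On $G$ we have $|1/\tilde g_i-1/\bar g(X_i)|\le8\delta^{-2}|D_i|$, so that
$(I(w)-I_0)^2\le CUV$ by the Cauchy--Schwarz inequality. Moreover, either
$U\le M\kappa+1$ or $(U-\esp U)^2>1$. Hence, in all cases,
\[
1\wedge(I(w)-I_0)^2\le\mathbf 1_{G^c}+(U-\esp U)^2+CV .
\]
Each of the three terms has expectation at most $Cr^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi(p,t,a,b)=(p-ta)/(1-tb)$. For any $k$, equations \eqref{eq:estimator}
and \eqref{eq:model} read
\begin{equation}\label{eq:identity}
\hat f_n(x)=\Phi\big(\hat g_n(x),\,\hat\theta_n,\,I(k(x,\cdot)),\,I(1)\big),
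\qquad f(x)=\Phi\big(g(x),\theta,1,1\big).
\end{equation}
Call these two arguments $Z$ and $z$. On the cube with centre $z$ and half-side
$\delta/4$, the denominator of $\Phi$ is at least
$1-(1-3\delta/4)(1+\delta/4)\ge\delta/2$, so the partial derivatives of $\Phi$
are bounded by $C$. Therefore
\[
1\wedge|\hat f_n(x)-f(x)|\le C\sum_{j=1}^4 \big(1\wedge|Z_j-z_j|\big)
\]
when $Z$ lies in the cube. The same holds when $Z$ is outside the cube or
undefined, since the sum is then at least $\delta/4$. It follows that
\begin{multline}\label{eq:four}
\|\hat f_n(x)-f(x)\|_*\le C\Big(\|\hat g_n(x)-g(x)\|_*
+\|\hat\theta_n-\theta\|_*\\
+\|I(k(x,\cdot))-1\|_*+\|I(1)-1\|_*\Big).
\end{multline}

Now take $k=\kbc$. By Lemma~\ref{lem:kernel}, there is $n_0$, depending only on
$\beta,L,\alpha,\delta,K$, such that $h\le1$ and $\bar g\ge\delta/2$ for
$n\ge n_0$. We may assume $n\ge n_0$, because the left-hand side of
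\eqref{eq:truncated} is at most $1$. The first term in \eqref{eq:four} is at most
$Cr$, by \eqref{eq:var} and Lemma~\ref{lem:kernel}. Both $w=k(x,\cdot)$ and $w=1$
have integral $1$, so
\[
\Big|\int_0^1w\,\frac g{\bar g}-1\Big|
=\Big|\int_0^1w\,\frac{g-\bar g}{\bar g}\Big|\le Cr .
\]
By Lemma~\ref{lem:main}, the last two terms in \eqref{eq:four} are thus at most
$Cr$. This proves \eqref{eq:truncated}. Finally, since $f(x)\in[0,M]$ and
$M\ge1$,
\[
|\fst(x)-f(x)|\le M\big(1\wedge|\fbc(x)-f(x)|\big),
\]
which gives \eqref{eq:risk}.
\end{proof}

\subsection{Other proofs}

\begin{proof}[Proof of Proposition~\ref{prop:infinite}]
Let $x=1/2$. Fix $X_2,\dots,X_n$ in $[x,x+h/4]$, call their maximum $m$, and let
$X_1=t$ range over $[x+h/2,\,m+h)$. All these points lie in
$[1/2,3/4]\subset[h,1-h]$. So $\hat\theta_n$ is a constant in $(0,1)$, and both
estimators at $x$ equal $N(t)/S(t)$, where
\[
N(t)=\sum_{i=1}^n\hat\tau_iK_h(x-X_i),\qquad S(t)=\sum_{i=1}^n\hat\tau_i .
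\]
Each $\tilde g_i$ is a positive, nonincreasing, Lipschitz function of $t$. For
$j\ge2$ we have $\tilde g_j\ge\frac{n-2}{n-1}\cdot\frac3{4h}>1$, so
$0<\hat\tau_j<1$. The value $\tilde g_1$ decreases strictly, from at least
$1/(2h)>1$ to the limit $0$. Hence $S$ is locally Lipschitz and decreases
strictly from a positive value to $-\infty$. At its unique zero $t_0$,
\[
N(t_0)=\sum_{j\ge2}\hat\tau_j\big\{K_h(x-X_j)-K_h(x-t_0)\big\}
\ge\Big(\frac3{4h}-\frac1{2h}\Big)\sum_{j\ge2}\hat\tau_j>0 .
\]
As $N$ is continuous, $|N(t)/S(t)|$ is bounded below near $t_0$ by a positive
multiple of $1/|t-t_0|$. Its integral against $g\ge\delta$ is therefore
infinite. The configurations $(X_2,\dots,X_n)$ considered have positive
probability, and Tonelli's theorem concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
Take $k(x,y)=K_h(x-y)$ and $h\le1/4$. For each $t\in[0,1]$, at least half of the
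mass of $K_h(t-\cdot)$ lies in $[0,1]$. So $\bar g\ge\delta/2$ and
Lemma~\ref{lem:main} applies. For $t\in[h,1-h]$ we have
$k(t,\cdot)=\kbc(t,\cdot)$, so $|g/\bar g-1|\le Cr$ on this interval by
Lemma~\ref{lem:kernel}. Elsewhere $0\le g/\bar g\le2M/\delta$. Thus
\begin{equation}\label{eq:I1}
\|I(1)-1\|_*\le C(r+h).
\end{equation}

i) For $x\in[2h,1-2h]$, the function $k(x,\cdot)$ is a density supported in
$[h,1-h]$. The first and third terms in \eqref{eq:four} are then at most $Cr$,
as in the proof of Theorem~\ref{thm:main}. The fourth is bounded by
\eqref{eq:I1}.

ii) For $u\in[0,1]$, we have
$\bar g(hu)=\int_{-1}^uK(v)g(h(u-v))\,dv\to g(0)F(u)$. In particular
$\bar g(0)\to g(0)/2$ and, by dominated convergence,
\[
\int_0^1k(0,y)\frac{g(y)}{\bar g(y)}\,dy
=\int_0^1K(u)\frac{g(hu)}{\bar g(hu)}\,du
\longrightarrow\int_0^1\frac{K(u)}{F(u)}\,du=\log2 .
\]
By \eqref{eq:var}, Lemma~\ref{lem:main}, \eqref{eq:I1} and \eqref{eq:identity},
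$\frwk(0)$ converges in probability to $\Phi(g(0)/2,\theta,\log2,1)$, which is
the stated limit.

iii) Here $g\equiv1$. We have $\bar g=1$ on $[h,1-h]$ and
$\bar g(t)=\bar g(1-t)=F(t/h)$ for $t\in[0,h]$, so that
$\int_0^1g/\bar g=1+\gamma h$. The constant $\gamma$ is positive because $F$ is
continuous and $F(0)=1/2$. By \eqref{eq:var}, Lemma~\ref{lem:main} and
\eqref{eq:identity},
\[
\frwk(1/2)=\frac{1-\theta+O_\pr(r)}{1-\theta-\theta\gamma h+O_\pr(r)} .
\]
The result follows, since $r=o(h)$ when $\beta>1$.
\end{proof}

\appendix

\section{Proof of the technical lemma}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The change of variable $v=x+(y-x)/h$ maps $J_x$ onto $[0,1]$. Define
$Q\in\mathcal P_l$ by $Q(v)=h\,q_x(y)$. Taking $P(y)=v^j$ in \eqref{eq:q} gives,
for $0\le j\le l$,
\[
\Big|\int_0^1Q(v)v^j\,dv\Big|\le\int_\R|K(u)|\,|x-u|^j\,du
\le\int_\R|K(u)|(1+|u|)^\beta\,du .
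\]
The maximum over $j$ of the left-hand side is a norm of $Q$ on the
finite-dimensional space $\mathcal P_l$. Hence $h|q_x|$ is bounded on $J_x$ by a
constant depending only on $\beta$ and $K$. Since $J_x$ has length $h$ and
contains $x$, this and (K1) give \eqref{eq:size}, as well as
\[
\int_0^1|\kbc(x,y)|\,|y-x|^\beta\,dy\le Ch^\beta .
\]
Next, by \eqref{eq:q} and (K2), every $P\in\mathcal P_l$ satisfies
\[
\int_0^1\kbc(x,y)P(y)\,dy=\int_\R K_h(x-y)P(y)\,dy=P(x).
\]
The choice $P=1$ shows that $\kbc(x,\cdot)$ has integral $1$. Now let $P$ be the
Taylor polynomial of degree $l$ of $g$ at $x$. Then
$|g(y)-P(y)|\le L|y-x|^\beta$ on $[0,1]$, and so
\[
|\bar g(x)-g(x)|=\Big|\int_0^1\kbc(x,y)\{g(y)-P(y)\}\,dy\Big|
\le Ch^\beta\le Cr .\qedhere
\]
\end{proof}

\end{document}
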